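# A Short Proof of Consistency for Closed Loop FIR Model Selection Under Persistent Excitation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Jones and Dahleh choose the length of an impulse response model from closed loop data by minimizing an upper bound on the error of regularized least squares. Their main theorem concerns finite impulse response (FIR) systems with sub-Gaussian noise and persistently exciting inputs. It states that the estimator is consistent when the bound is evaluated at the true system. Their proof rests on the self normalized martingale inequality, and we give one that does without it. A comparison of two determinants shows that the selected order eventually equals the true order. Markov's inequality and the Borel–Cantelli lemma then give almost sure convergence at the rate $\sqrt{\log t/t}$. We also treat the finite sample bound behind the criterion. It is false as printed, and we prove a corrected version using one projection and one Gaussian integral. That integral is classical, and we claim no simplification of it.**

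***Index Terms*—Closed Loop System Identification, Model Selection, Strong Consistency**

## I. Introduction

An impulse response model with too few coefficients is biased, and one with too many fits the noise. Feedback complicates the choice of length, since the regressors then depend on past noise. Jones and Dahleh [1] bound the parameter error at each order and select the order with the smallest bound. Their main theorem [1, Thm. IV.6] is that this procedure is consistent for FIR systems with sub-Gaussian noise and persistently exciting inputs. To our knowledge, theirs is the only earlier proof. It passes from the self normalized inequality of [2] to a confidence ellipsoid with truncation bias [1, Thm. IV.2], then to a Euclidean error bound, and finally to a limit at each fixed order.

The inequality of [2] is proved by the method of mixtures [3], [4]. Later proofs of such bounds mix likelihood ratios [5], [6], use a PAC-Bayesian inequality [7], iterate a one step exponential bound [8], or use regret bounds for online regression [9]. Substituting any of these into [1] changes only the first stage of the argument. It also leaves a gap in the last stage. The selected order ranges over a set that grows with the data, and convergence at every fixed order does not control it.

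The ideas we use have older sources. Strong consistency of least squares at a known order is classical [10], and our treatment of it is the usual exponential moment argument, as in [11]. A cost of $\log t$ for each extra parameter is what prevents overfitting in Schwarz's criterion [12] and in Wei's log determinant criterion [13]. Unlike the criterion of [1], both weigh this cost against the quality of the fit.

In this paper we observe that the minimizer of the criterion can be found without knowing that the criterion bounds anything. Under persistent excitation at the true order, a deterministic argument shows that it eventually equals that order. What remains is a regression of fixed dimension. This proves the main theorem of [1] (Theorem IV.4 below) with no confidence ellipsoid, mixture, maximal inequality or estimate of the truncation bias. The conclusion is also stronger, since it identifies the order and gives an almost sure rate.

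For completeness we also prove a corrected form of [1, Thm. IV.2], without citing [2]. The gain there is smaller. Writing ridge regression as an augmented least squares problem [14] lets one projection replace the trace calculations of [1]. The resulting bias estimate is essentially the projection bound of [15, Lemma 8], and the probabilistic step is the mixture of [2]–[4].

Section II fixes notation, and Section III defines the criterion. Section IV contains the results and proofs, and Section V concludes. The consistency proof in Section IV-A uses only the definitions and inequality (3).

## II. Notation and Preliminaries

Consider the system

$$y_k=\sum_{i\ge1}g_iu_{k-i}+e_k,\qquad k\ge1, \tag{1}$$

with $G=(g_1,g_2,\dots)$ absolutely summable. It is FIR of order $n$ if $g_n\neq0$ and $g_i=0$ for $i>n$. The input $u_k$ and the noise $e_k$ are adapted to a filtration $(\mathcal F_k)_{k\ge0}$. Inputs before time $0$ are bounded and $\mathcal F_0$-measurable. Throughout, the noise is conditionally sub-Gaussian with parameter $\sigma>0$:

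$$\mathbb E\left[e^{\theta e_k}\mid\mathcal F_{k-1}\right]\le e^{\sigma^2\theta^2/2}\qquad\text{for all }\theta\in\mathbb R. \tag{2}$$

This allows arbitrary causal feedback and contains the setting of [1].

Fix $\lambda>0$. For $1\le m\le t$, let $U_m$ have rows $\varphi_k^\top=(u_{k-1},\dots,u_{k-m})$, $k=m,\dots,t$. Let $Y$, $E$ and $N_m$ collect $y_k$, $e_k$ and $\sum_{i>m}g_iu_{k-i}$ over the same range of $k$. With $G_m=(g_1,\dots,g_m)^\top$, we have $Y=U_mG_m+N_m+E$. Define

$$V_m=U_m^\top U_m+\lambda I,\qquad s_m=\sigma_{\min}(V_m),\qquad \hat G_m=V_m^{-1}U_m^\top Y.$$

Dependence on $t$ is usually suppressed. Vectors of different lengths are compared by padding with zeros. Norms are Euclidean, and $\|x\|_V^2=x^\top Vx$.

We need one consequence of (2). For fixed $m$ and deterministic $x\in\mathbb R^m$, put

$$L_t(x)=\exp\left(\frac{2x^\top U_m^\top E-\|U_mx\|^2}{2\sigma^2}\right).$$

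This is the product over $k=m,\dots,t$ of the factors $\exp(\theta_ke_k-\sigma^2\theta_k^2/2)$, where $\theta_k=\varphi_k^\top x/\sigma^2$ is $\mathcal F_{k-1}$-measurable. By (2), each factor has conditional mean at most one. Hence $L_t(x)$ is a nonnegative supermartingale in $t$, and

$$\mathbb E\,L_t(x)\le1. \tag{3}$$

## III. Motivation and Problem Formulation

Fix $\delta\in(0,1)$. The selected order $\hat m$ is any minimizer over $1\le m\le t$ of

$$C_t(m)=\|G-G_m\|+\frac{\kappa+b(t,m)+\rho_m}{\sqrt{s_m}}. \tag{4}$$

(The "arg max" in [1] is a misprint for "arg min.") We consider two choices of the terms in (4). The *printed criterion* is that of [1]. With $u_{\max}$ a bound on the inputs, it has

$$\kappa=\sqrt\lambda\,\|G\|^2,\qquad b=\frac{u_{\max}\|N_m\|}{\sqrt\lambda},\qquad \rho_m^2=\sigma^2\log\frac{\det(V_m)^{1/2}}{\delta\lambda^{1/2}},$$

where we replace a negative logarithm by zero. The *corrected criterion* has

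$$\kappa=\sqrt\lambda\,\|G\|,\qquad b=\|N_m\|,\qquad \rho_m^2=2\sigma^2\log\frac{\det(V_m/\lambda)^{1/2}}{\delta}. \tag{5}$$

We prove consistency for both. As in [1, Thm. IV.6], the criterion involves the true $G$. Versions computed from prior bounds on $G$ are treated in Example IV.5 and Section IV-B.

### A. Why the printed bound needs correction

The claim of [1, Thm. IV.2], as it is used there, is that

$$\|\hat G_m-G_m\|_{V_m}\le\kappa+b+\rho_m$$

with probability at least $1-\delta$, for the printed terms. Its statement squares the left side, while its proof and corollary do not. Each of the three printed terms can be too small.

**Example III.1.**

1) *Noise.* Take $G=0$, $m=\lambda=\sigma=1$, $t=3$, $u\equiv1$ and standard Gaussian noise. The squared error is $\frac34Z^2$ with $Z$ standard normal. It exceeds $\rho_1^2=\log(2/\delta)$ with probability $\delta^{2/3+o(1)}$ as $\delta\to0$. So the claim fails for small $\delta$, with or without the square.

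2) *Regularization.* Take $u\equiv0$, $m=n$, $\lambda=1$ and $\|G\|=\frac12$. The error is $\frac12$, while the bound tends to $\frac14$ as $\sigma\to0$.

3) *Truncation.* Take $u\equiv1$, $e\equiv0$, $G=(0,1)$, $m=1$ and $\lambda=4$. The error is $t/\sqrt{t+4}\sim\sqrt t=\|N_1\|$, while the bound is $\frac12\sqrt t+O(\sqrt{\log t})$.

The choices in (5) repair these defects. They also restore the factor $\det(\lambda I)^{1/2}$ that appears in the proof in [1]. When $\lambda\le u_{\max}^2$, the corrected $b$ is no larger than the printed one.

## IV. Model Selection With Correlated Data

We begin with the finite sample bound, which needs neither excitation nor a bound on the inputs. Its proof uses Ville's inequality [16]: a nonnegative supermartingale whose initial mean is at most one ever reaches $1/\delta$ with probability at most $\delta$. For a single $t$, Markov's inequality suffices.

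**Theorem IV.1.** *Assume (1) and (2), fix $m\ge1$, and let $\rho_m$ be as in (5). With probability at least $1-\delta$, for all $t\ge m$,*

$$\|\hat G_m-G_m\|_{V_m}\le\rho_m+\sqrt{\lambda\|G_m\|^2+\|N_m\|^2}.$$

*Proof.* Write $U=U_m$ and $V=V_m$, and set

$$A=\begin{bmatrix}U\\ \sqrt\lambda I\end{bmatrix},\qquad \xi=\begin{bmatrix}E\\0\end{bmatrix},\qquad r=\begin{bmatrix}N_m\\-\sqrt\lambda\,G_m\end{bmatrix}.$$

Then $V=A^\top A$, and $\Pi=AV^{-1}A^\top$ is the orthogonal projection onto the range of $A$. The normal equations read $V(\hat G_m-G_m)=A^\top(\xi+r)$. Therefore

$$\|\hat G_m-G_m\|_V=\|\Pi(\xi+r)\|\le\|\Pi\xi\|+\|r\|,$$

and it remains to show that $\|\Pi\xi\|\le\rho_m$.

Write $\Pi\xi=Ax_0$. For every $x\in\mathbb R^m$,

$$2x^\top U^\top E-\|Ux\|^2-\lambda\|x\|^2=2\xi^\top Ax-\|Ax\|^2=\|\Pi\xi\|^2-\|x-x_0\|_V^2.$$

The average of $L_t(x)$ over the law $\mathcal N(0,\sigma^2\lambda^{-1}I)$ is thus

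$$M_t=\Big(\frac{\lambda}{2\pi\sigma^2}\Big)^{m/2}e^{\|\Pi\xi\|^2/2\sigma^2}\int e^{-\|x-x_0\|_V^2/2\sigma^2}\,dx=\frac{e^{\|\Pi\xi\|^2/2\sigma^2}}{\det(V/\lambda)^{1/2}}.$$

By (3) and Tonelli's theorem, $M_t$ is a nonnegative supermartingale with mean at most one. So with probability at least $1-\delta$ we have $M_t<1/\delta$ for all $t$, which says that $\|\Pi\xi\|<\rho_m$. □

**Corollary IV.2.** *On the same event, the corrected criterion satisfies $\|G-\hat G_m\|\le C_t(m)$ for all $t\ge m$.*

*Proof.* Use $\|x\|\le\|x\|_{V_m}/\sqrt{s_m}$, the bound $\|r\|\le\sqrt\lambda\|G\|+\|N_m\|$, and the triangle inequality. □

### A. Consistency

This subsection does not use Theorem IV.1 or its corollary.

**Assumption IV.3** (Persistence of excitation at order $m$). *Almost surely there are $\alpha_m,\beta_m>0$ such that $\alpha_mtI\preceq V_m\preceq\beta_mtI$ for all large $t$.*

The constants and the starting time may be random. In [1] this is assumed at every order, and we need it at only one.

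**Theorem IV.4.** *Assume (1) and (2). Let $G$ be FIR of order $n$, and let Assumption IV.3 hold at order $n$. Then, for the printed or the corrected criterion, almost surely $\hat m=n$ for all large $t$, and*

$$\|\hat G_{\hat m}-G\|=O\big(\sqrt{\log t/t}\big).$$

*Proof.* Constants may depend on the sample path, and $t$ is large throughout.

*The order.* Write $m=\hat m$. Both truncation terms in (4) vanish at orders $n$ and above. By Assumption IV.3,

$$C_t(m)\le C_t(n)=\frac{\kappa+\rho_n}{\sqrt{s_n}}=O\big(\sqrt{\log t/t}\big). \tag{6}$$

At every order below $n$ the criterion is at least $|g_n|>0$. Hence $m\ge n$ and $C_t(m)=(\kappa+\rho_m)/\sqrt{s_m}$. Since $\kappa>0$, (6) gives $s_m\ge ct/\log t$ for some $c>0$.

Also $s_m\le s_n$, because for $v\in\mathbb R^n$ padded with zeros, $U_mv$ is a subvector of $U_nv$. So $C_t(m)\le C_t(n)$ forces $\rho_m\le\rho_n$. For the corrected criterion, this is the middle inequality in

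$$(s_m/\lambda)^m\le\det(V_m/\lambda)\le\det(V_n/\lambda)\le(\beta_nt/\lambda)^n. \tag{7}$$

For the printed criterion, $\rho_n>0$ for large $t$, and (7) holds with $1$ in place of $\lambda$. If $m>n$, the left side of (7) is at least a constant times $(t/\log t)^{n+1}$, while the right side is $O(t^n)$. This is impossible for large $t$, so $m=n$.

*The error.* Work at order $n$, and put $\varepsilon_t=\sqrt{\log t/t}$. Let $v$ range over the $2n$ signed coordinate vectors of $\mathbb R^n$. By (3) and Markov's inequality,

$$\mathbb P\big(L_t(\varepsilon_tv)>t^2\big)\le t^{-2}.$$

By the Borel–Cantelli lemma, almost surely $L_t(\varepsilon_tv)\le t^2$ for all large $t$ and all these $v$. Taking logarithms,

$$\varepsilon_t\,v^\top U_n^\top E\le\tfrac12\varepsilon_t^2\|U_nv\|^2+2\sigma^2\log t\le\big(\tfrac12\beta_n+2\sigma^2\big)\log t.$$

Thus $\|U_n^\top E\|=O(\sqrt{t\log t})$. Since $\hat G_n-G=V_n^{-1}(U_n^\top E-\lambda G)$ and $s_n\ge\alpha_nt$, the result follows. □

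The proof uses only two properties of the truncation terms: they vanish from order $n$ on, and they keep the criterion bounded away from zero below order $n$. The value of $\kappa>0$ is immaterial, as is the positive constant multiplying the logarithm in $\rho_m^2$. The same proof therefore covers a criterion computed from prior knowledge.

**Example IV.5.** Suppose that $n\le n_{\max}$, $|g_i|\le G_{\max}$ and $|u_k|\le u_{\max}$, with $G_{\max}>0$. Put $d=\max(n_{\max}-m,0)$. In (4) and (5), replace $\|G-G_m\|$, $\|N_m\|$ and $\|G\|$ by their upper bounds

$$G_{\max}\sqrt d,\qquad \sqrt t\,d\,u_{\max}G_{\max},\qquad G_{\max}\sqrt{n_{\max}}.$$

If Assumption IV.3 holds at order $n_{\max}$, the proof applies with $n_{\max}$ in place of $n$. Almost surely $\hat m=n_{\max}$ eventually, and the error is $O(\sqrt{\log t/t})$.

### B. Extensions to General Upper Bounds

The upper bounds allowed in [1, Cor. IV.6.1] may vanish arbitrarily slowly, and the selected order may then diverge. For this extension we do use Theorem IV.1.

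**Corollary IV.6.** *Assume (1) and (2). Let $\bar C_t(m)\ge C_t(m)$, where $C_t$ is the corrected criterion, and let $\bar m$ minimize $\bar C_t$ over $1\le m\le t$. Then $\hat G_{\bar m}\to G$ almost surely on the event that $\bar C_t(\bar m)\to0$.*

*Proof.* Fix an integer $K\ge3$. Apply Corollary IV.2 at each order $m$, with $\delta^K2^{-m}$ in place of $\delta$. The failure probabilities sum to at most $\delta^K$, and $\rho_m^2$ is replaced by

$$\sigma^2\big[\log\det(V_m/\lambda)+2m\log2+2K\log(1/\delta)\big].$$

If $s_m\ge2\lambda$, then $m\log2\le\log\det(V_m/\lambda)$, so this quantity is at most $K\rho_m^2$. Hence, with probability at least $1-\delta^K$,

$$\|G-\hat G_m\|\le\sqrt K\,\bar C_t(m)\qquad\text{whenever } m\le t\text{ and }s_m\ge2\lambda.$$

Since $\bar C_t(m)^2\ge2\sigma^2\log(1/\delta)/s_m$, the convergence $\bar C_t(\bar m)\to0$ forces $s_{\bar m}\to\infty$. The last display then gives $\hat G_{\bar m}\to G$. Let $K\to\infty$. □

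Suppose that $G$ is FIR of order $n$, that Assumption IV.3 holds at that order, and that the bounds used for $\|G-G_n\|$ and $b(t,n)$ tend to zero. Then $\bar C_t(\bar m)\le\bar C_t(n)\to0$. This gives [1, Cor. IV.6.1] for the corrected criterion.

## V. Conclusion

For FIR systems with sub-Gaussian noise and persistent excitation, consistency of the selection rule of [1] does not require self normalized martingale theory. The determinant in the criterion fixes the order, and a scalar tail bound controls the remaining error. The classical Gaussian mixture enters only in the corrected finite sample bound and in its application to general upper bounds. We have not addressed the extension to colored noise sketched in [1].

## References

[1] D. Jones and M. A. Dahleh, "Minimax optimal model selection for closed loop identification: a data driven approach," manuscript.

[2] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *Advances in Neural Information Processing Systems*, vol. 24, pp. 2312–2320, 2011.

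[3] H. Robbins and D. Siegmund, "Boundary crossing probabilities for the Wiener process and sample sums," *Annals of Mathematical Statistics*, vol. 41, pp. 1410–1429, 1970.

[4] V. H. de la Peña, M. J. Klass, and T. L. Lai, "Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws," *Annals of Probability*, vol. 32, no. 3A, pp. 1902–1933, 2004.

[5] H. Flynn, D. Reeb, M. Kandemir, and J. Peters, "Improved algorithms for stochastic linear bandits using tail bounds for martingale mixtures," *Advances in Neural Information Processing Systems*, vol. 36, 2023.

[6] J. Kirschner, A. Krause, M. Meziu, and M. Mutný, "Confidence estimation via sequential likelihood mixing," arXiv:2502.14689, 2025.

[7] I. Ziemann, "A vector Bernstein inequality for self-normalized martingales," arXiv:2412.20949, 2024.

[8] L. Simpson, K. Baumgärtner, J. Köhler, and M. Diehl, "Finite-sample bounds for multi-output system identification," arXiv:2603.19073, 2026.

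[9] F. Chen, J. Qian, A. Rakhlin, and N. Zhivotovskiy, "Self-normalized martingales and uniform regret bounds for linear regression," in *Conference on Learning Theory*, PMLR 336, pp. 1312–1340, 2026.

[10] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Annals of Statistics*, vol. 10, no. 1, pp. 154–166, 1982.

[11] K. Azuma, "Weighted sums of certain dependent random variables," *Tôhoku Mathematical Journal*, vol. 19, no. 3, pp. 357–367, 1967.

[12] G. Schwarz, "Estimating the dimension of a model," *Annals of Statistics*, vol. 6, no. 2, pp. 461–464, 1978.

[13] C. Z. Wei, "On predictive least squares principles," *Annals of Statistics*, vol. 20, no. 1, pp. 1–42, 1992.

[14] D. W. Marquardt, "Generalized inverses, ridge regression, biased linear estimation, and nonlinear estimation," *Technometrics*, vol. 12, no. 3, pp. 591–612, 1970.

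[15] A. Zanette, A. Lazaric, M. Kochenderfer, and E. Brunskill, "Learning near optimal policies with low inherent Bellman error," in *International Conference on Machine Learning*, 2020, arXiv:2003.00153.

[16] J. Ville, *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.
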